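# The Order of the Transaction Cost Loss in Futures Markets with Bounded Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transaction costs, optimal consumption and investment, futures, total variation, online optimization

**Mathematics Subject Classification (2020):** 91G10, 93E20, 60H30, 46B70

## Abstract

An agent with power or logarithmic utility of consumption starts with cash and trades $d$ futures contracts, paying $\lambda$ per contract traded. Prices are Itô processes in a Brownian filtration. We assume a positive interest rate, a bound on the Sharpe ratio, and Merton's finiteness condition at that bound. The coefficients need not be Markovian or continuous.

For every $\lambda>0$, the loss caused by the transaction cost is within constant factors of the risk-neutral expectation of a pathwise quantity. That quantity is the least sum of displacement and transaction costs at which the frictionless position could be followed with hindsight. For one contract, or for several with uniformly nonsingular correlations, it is in turn within constant factors of an explicit integral over pairs of times. In those markets this gives a necessary and sufficient condition for the $\lambda^{2/3}$ law, and for every other rate. Under a uniform integrability condition, we also show that the loss is asymptotically equal to the least expected sum of the two costs over adapted positions.

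## 1 Introduction

An agent holds $x>0$ in a money market account paying interest at rate $r>0$. She may take positions in $d$ futures contracts whose prices follow

$$dF(t)=\sigma(t)\big(\mu(t)\,dt+dW(t)\big).\tag{1.1}$$

She starts with no position, pays $\lambda>0$ for each contract bought or sold, and consumes at a rate $C(t)\ge0$. Her utility function is

$$U_p(C)=\frac{C^{1-p}}{1-p}\quad(p>0,\ p\ne1),\qquad U_1(C)=\log C,\tag{1.2}$$

and her value function is

$$v(x)\triangleq\sup\mathbb E\int_0^\infty e^{-\beta t}U_p(C(t))\,dt,\tag{1.3}$$

the supremum being over solvent policies. Let $v_0$ be the value function when trading is free. The *loss* $\mathcal L(\lambda)$ is the amount of capital defined by $v(x)=v_0(x-\mathcal L(\lambda))$.

For a stock with constant coefficients, this problem goes back to Magill and Constantinides [15], Davis and Norman [8], and Shreve and Soner [20]. There the loss is typically of order $\lambda^{2/3}$ [20, 22, 10]. Janeček and Shreve [10] and Rogers [17] explained the exponent heuristically as a compromise between two costs: *displacement* from the frictionless position $Y^*$, and the *transactions* needed to limit it. In [11], Janeček and Shreve made this argument rigorous for one futures contract with constant coefficients. Bichuch and Shreve [1] treated two contracts.

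Later work allows varying coefficients. Soner and Touzi [21] and Possamaï, Soner and Touzi [16] study diffusion models with a smooth frictionless solution. Kallsen and Muhle-Karbe [13] formally derive the leading term when $Y^*$ is an Itô process, and Kallsen and Li [12] prove a version for exponential utility. Cai, Rosenbaum and Tankov [5] obtain lower bounds for tracking an Itô process. Bouchard and Muhle-Karbe [2] bound the loss from above under regularity conditions on $Y^*$. All of these works assume some regularity of $Y^*$ and deduce a rate. We ask which property of $Y^*$ determines the size of the loss when no regularity is assumed.

Suppose the filtration is Brownian, $\mu$ is bounded, and Merton's finiteness condition holds at that bound (Assumption 2.1). For one contract the answer is as follows. Measure time by the clock $\int p\,d\langle F\rangle/X^*$, where $X^*$ is the frictionless wealth. Let $f$ be the path of $Y^*$ in this clock, set to zero before the start and after an independent exponential time of rate $r$. Then for all $\lambda>0$,

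$$\mathcal L(\lambda)\asymp\lambda^2\,\mathbb E^{\mathbb Q}\iint \mathbb I_{\{|s-u|\,|f(s)-f(u)|>\lambda\}}\,\frac{ds\,du}{|s-u|^3}.\tag{1.4}$$

Here $\mathbb Q$ is the agent's frictionless pricing measure. The ratio of the two sides lies between positive constants that depend only on $p$, $r$, $\beta$ and the bound on $\mu$ (Theorem 4.3). Roughly, a pair of times counts in (1.4) when the change of position between them is worth its fee. A diffusive position gives $\lambda^{2/3}$, while a position that follows the sign of a Brownian signal gives $\lambda^{1/2}$.

Behind (1.4) is a result that holds under the same assumption for any number of contracts and any covariance matrix, singular or not. The loss is comparable to the expected cost of following $Y^*$ with full knowledge of its future (Theorem 4.1). If this cost, divided by its mean, is uniformly integrable, then the decomposition of the loss into displacement and transaction is asymptotically exact, whatever the rate (Theorem 4.2). We do not treat price jumps, unbounded Sharpe ratios, or fees proportional to the price, and we do not seek the best constants.

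Several ideas are borrowed. The change of measure comes from [17, 11], and the form of the displacement cost from [13]. The rule that dispenses with hindsight is Sellke's functional Steiner point [19], from online convex optimization; we verify that it works for data that are only measurable in time. One half of the deterministic estimate leading to (1.4) combines weak-type inequalities of the kind proved by Gu and Yung [9] and by Brezis, Seeger, Van Schaftingen and Yung [3], which have a wavelet predecessor in [7]. We have not seen elsewhere the other half, a converse at each fixed $\lambda$.

## 2 The model

Let $W$ be an $m$-dimensional Brownian motion with its augmented natural filtration $(\mathcal F_t)$. In (1.1), the $d\times m$ matrix $\sigma$ and the vector $\mu$ are progressively measurable, and $\int_0^t|\sigma|^2ds<\infty$ for all $t$. Let $\sigma_i$ be the $i$th row of $\sigma$, and let $\Pi$ be the orthogonal projection onto the range of $\sigma^\top$. Only $\Pi\mu$ enters (1.1), so we take $\mu=\Pi\mu$. Then $|\mu|$ is the largest instantaneous Sharpe ratio in the market. Define

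$$A(s)\triangleq\frac{\beta-r(1-p)}{p}-\frac{(1-p)s^2}{2p^2}.\tag{2.1}$$

**Assumption 2.1** *We have $r>0$ and $\beta>0$, and there is a constant $\bar\mu$ with $|\mu|\le\bar\mu$ and $A(\bar\mu)>0$.*

This assumption is in force throughout. Its last inequality is automatic for $p\ge1$. Let $c_-$ and $c_+$ be the smaller and the larger of $A(0)$ and $A(\bar\mu)$. Both are positive.

For $y\in\mathbb R^d$ put $\|y\|=\sum_i|y_i|$. A *path* is a right-continuous function $y:[0,\infty)\to\mathbb R^d$ of locally finite variation, with the convention $y(0-)=0$. A *position* is an adapted process whose trajectories are paths. A position $Y$ and a progressively measurable, locally integrable consumption rate $C\ge0$ produce the wealth

$$dX=Y\cdot dF-\lambda\|dY\|+(rX-C)\,dt,\qquad X(0-)=x.\tag{2.2}$$

The policy $(Y,C)$ is *admissible* if $X\ge\lambda\|Y\|$ at all times. When $\lambda=0$ we allow every progressively measurable $Y$ for which $\sigma^\top Y$ is locally square integrable.

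Unless stated otherwise, $\kappa$ denotes a positive constant that depends only on $p,r,\beta,\bar\mu$ and may change from line to line.

## 3 Properties of the value function

### 3.1 Homotheticity

Multiplying $x$, $Y$ and $C$ by a positive number preserves admissibility. Hence $\mathcal L$ is proportional to $x$, and we set $x=1$. Different fees for different contracts are also covered, because they can be equalized by changing the contract sizes, as in the homotheticity of type II in [11].

### 3.2 Zero transaction cost

The frictionless problem is solved by a quadratic backward equation (compare [6]):

$$dG=-\varphi(t,G,\eta)\,dt+\eta\cdot dW,\qquad \varphi(t,g,\eta)\triangleq e^{-g}-A(0)+\frac{1-p}{2}\Big|\frac\mu p+\Pi\eta\Big|^2+\frac p2|\eta|^2.\tag{3.1}$$

**Lemma 3.1** *Equation (3.1) has a solution on $[0,\infty)$ with $c_-\le e^{-G}\le c_+$. Suppose $\Phi>0$ satisfies $d\Phi=\Phi(-\rho\,dt+\phi\cdot dW)$, where $\kappa^{-1}\le\rho\le\kappa$ and $|\phi|\le\kappa(1+|\eta|)$. Then $\Phi(t)\exp\int_0^t\rho\,ds$ is a martingale, and for every stopping time $\tau$,*

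$$\mathbb E\Big[\int_\tau^\infty\Phi\,(1+|\eta|^2)\,dt\,\Big|\,\mathcal F_\tau\Big]\le\kappa\,\Phi(\tau).\tag{3.2}$$

PROOF: Briand and Confortola [4] prove that a scalar backward equation on $[0,\infty)$ has a solution with $G$ bounded if its driver is continuous in $(g,\eta)$ and, for some $k,k'>0$,

- $|\varphi|\le k(1+|g|+|\eta|^2)$,
- $|\varphi(t,g,\eta)-\varphi(t,g,\eta')|\le k(1+|\eta|+|\eta'|)|\eta-\eta'|$,
- $\varphi+k'g$ is nonincreasing in $g$.

These conditions hold once $e^{-g}$ is continued by its tangent lines outside $[-\log c_+,-\log c_-]$. Let $(G,\eta)$ solve the modified equation.

For large $j$, the drift of $\Phi e^{jG}$ satisfies

$$\Phi e^{jG}\Big(-\rho-j\varphi+j\phi\cdot\eta+\tfrac12j^2|\eta|^2\Big)\ge\Phi e^{jG}\big(|\eta|^2-\text{const}\big).$$

Also, $\Phi+\int\rho\Phi\,dt$ is a supermartingale. Localization gives (3.2), with a constant that for now depends on the bound for $G$.

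The case $\Phi=e^{-t}$ shows that $\int\eta\cdot dW$, and hence $\int\phi\cdot dW$, is a BMO martingale on bounded intervals. The stochastic exponential of a continuous BMO martingale is a martingale [14, Theorem 2.3].

It remains to locate $G$. Write $\varphi(t,G,\eta)-\varphi(t,G,0)=\phi\cdot\eta$ with $|\phi|\le\kappa(1+|\eta|)$, and remove this term on $[0,t']$ by Girsanov's theorem. With $\bar g=-\log c_-$, we have $\varphi(t,\bar g,0)=c_--A(|\mu|)\le0$. Thus $\varphi(t,G,0)\le-k(t)(G-\bar g)$ for a process $k$ with values in $[c_-,c_+]$. Under the new measure, $e^{-\int k\,ds}(G-\bar g)$ is a bounded submartingale, so

$$G(t)-\bar g\le e^{-c_-(t'-t)}\|G-\bar g\|_\infty.$$

Letting $t'\to\infty$ gives $e^{-G}\ge c_-$. The other bound is symmetric. The modification is therefore inactive, and the constant in (3.2) has the stated dependence. $\diamond$

If $p=1$ or $|\mu|$ is constant, we take the constant solution, for which $\eta=0$. In general, set $c=e^{-G}$, $\pi=\mu/p+\Pi\eta$, and

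$$dX^*=X^*\big[(r-c)\,dt+\pi\cdot(\mu\,dt+dW)\big],\qquad X^*(0)=1,\qquad C^*=cX^*.$$

Let $Y^*$ be a progressively measurable solution of $\sigma^\top Y^*=X^*\pi$. We shall see that $(Y^*,C^*)$ is optimal when $\lambda=0$. Define

$$Z(t)\triangleq e^{-\beta t}\big(C^*(t)/C^*(0)\big)^{-p},\qquad H\triangleq ZX^*,\qquad d\Lambda\triangleq(1+|\pi|^2)\,dt,$$

with $Z(\infty)=H(\infty)=0$. The process $\vartheta=p(\pi-\eta)$ satisfies $\Pi\vartheta=\mu$. Itô's formula and (3.1) give

$$dZ=Z(-r\,dt-\vartheta\cdot dW),\qquad dH=H\big(-c\,dt+(\pi-\vartheta)\cdot dW\big).$$

By Lemma 3.1, for every stopping time $\tau$,

$$\mathbb E\Big[\int_\tau^\infty rZ\,dt\,\Big|\,\mathcal F_\tau\Big]=Z(\tau),\qquad \mathbb E\Big[\int_\tau^\infty Hc\,dt\,\Big|\,\mathcal F_\tau\Big]=H(\tau),\tag{3.3}$$

$$\mathbb E\Big[\int_\tau^\infty Z\,d\Lambda\,\Big|\,\mathcal F_\tau\Big]\le\kappa Z(\tau),\qquad \mathbb E\Big[\int_\tau^\infty H\,d\Lambda\,\Big|\,\mathcal F_\tau\Big]\le\kappa H(\tau).\tag{3.4}$$

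### 3.3 Initial estimates

Given a policy, put $\xi=X/X^*$, $\chi=C/C^*$, and $d\overline W=dW+(\vartheta-\pi)\,dt$. Then

$$d\xi=b\cdot d\overline W+c(\xi-\chi)\,dt-\frac{\lambda\|dY\|}{X^*},\qquad b\triangleq\frac{\sigma^\top Y}{X^*}-\xi\pi.\tag{3.5}$$

We shall repeatedly use the following rule. If $d\psi=b\cdot d\overline W+dS$ with $S$ of finite variation, then

$$H\psi-\int H\,(dS-c\psi\,dt)\quad\text{is a continuous local martingale.}\tag{3.6}$$

By (3.3), the variables $H(\tau)$ are uniformly integrable and $H(t)\to0$. This lets us remove the localization when $\psi$ is bounded. Put $U\triangleq U_p-U_p(1)$.

**Lemma 3.2** *For every admissible policy, with $\lambda\ge0$, and every stopping time $\tau$,*

$$\mathbb E\Big[\int_\tau^\infty Hc\,U(\chi)\,dt\,\Big|\,\mathcal F_\tau\Big]\le H(\tau)\,U(\xi(\tau)).\tag{3.7}$$

*An agent who at $\tau$ has no position and has $\xi(\tau)\ge\frac12$ can make the left-hand side at least $-\kappa H(\tau)$ without trading.*

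PROOF: By (3.6), $H\xi+\int Hc\chi\,dt$ is a nonnegative supermartingale. Jensen's inequality and (3.3) give (3.7).

For the second claim, consume at the constant rate $rX^*(\tau)/2$, so that $\chi(\tau)=r/(2c(\tau))$. If $p\neq1$, then $Hc\chi^{1-p}$ is proportional to $e^{-\beta t}$ after $\tau$, and its integral is at most $\kappa H(\tau)$. If $p=1$, then $H=e^{-\beta t}$ and $\pi=\mu$, so $\mathbb E[\log\chi(\tau+t)\,|\,\mathcal F_\tau]\ge-\kappa(1+t)$. $\diamond$

Define the *deficit* of a policy by

$$\Delta\triangleq-\mathbb E\int_0^\infty Hc\,U(\chi)\,dt.$$

We have $e^{-\beta t}\big(U_p(C)-U_p(C^*)\big)=c(0)^{-p}Hc\,U(\chi)$, and $\Delta\ge0$ by (3.7). Thus $C^*$ is optimal when $\lambda=0$, and $v_0(x)=v_0(1)+c(0)^{-p}U(x)$. The infimum of the deficits is therefore $\Delta^*=-U(1-\mathcal L)$. Lemma 3.2 gives $\Delta^*\le\kappa$, and so

$$\mathcal L\le\Delta^*\le\kappa\mathcal L,\qquad \Delta^*/\mathcal L\to1\ \text{ as }\mathcal L\downarrow0.\tag{3.8}$$

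## 4 Main results

### 4.1 Decomposing the loss

On $\Omega\times(0,\infty)$, define the probability measure $d\mathbb Q=rZ(t)\,d\mathbb P\,dt$, and let $T$ be the second coordinate. This is the frictionless pricing measure, with discounting represented by an exponential horizon $T$.

Let $B$ be adapted, right-continuous and nondecreasing with $B(0-)=0$, and let $\psi\ge0$ be $\mathcal F_\tau$-measurable. By (3.3),

$$\mathbb E^{\mathbb Q}B(T)=\mathbb E\int_{[0,\infty)}Z\,dB,\qquad \mathbb E^{\mathbb Q}[\psi;\ \tau\le T]=\mathbb E[Z(\tau)\psi].\tag{4.1}$$

The *tracking cost* of a path $y$ is the sum of its displacement and transaction costs,

$$B^y(t)\triangleq\int_0^t\frac{p\,|\sigma^\top(y-Y^*)|^2}{2X^*}\,ds+\lambda\int_{[0,t]}\|dy\|.\tag{4.2}$$

We minimize it in two ways:

$$\mathcal J(\lambda)\triangleq\inf_{\text{positions }Y}\mathbb E^{\mathbb Q}B^Y(T),\qquad K_\lambda(t)\triangleq\inf_{\text{paths }y}B^y(t),\qquad \mathcal K(\lambda)\triangleq\mathbb E^{\mathbb Q}K_\lambda(T).$$

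The infimum defining $K_\lambda(t)$ is taken separately for each $\omega$, with no adaptedness requirement. It is a weighted form of the total variation denoising problem of [18]. The results of this section are proved in Section 5.

**Theorem 4.1 (Loss and hindsight)** *For every $\lambda>0$,*

$$\kappa^{-1}\mathcal J(\lambda)\le\mathcal L(\lambda)\le\kappa\,\mathcal J(\lambda),\qquad \mathcal K(\lambda)\le\mathcal J(\lambda)\le(d+1)\,\mathcal K(\lambda).$$

The proof constructs a policy whose loss is at most $\kappa(d+1)\mathcal K(\lambda)$. This policy is computed from the past of the market and of the frictionless solution. It uses no model for the future of $Y^*$.

**Theorem 4.2 (Exact decomposition)** *Suppose $\pi$ is not almost everywhere zero, and the variables $K_\lambda(T)/\mathcal K(\lambda)$, $0<\lambda\le1$, are uniformly integrable under $\mathbb Q$. Then*

$$\lim_{\lambda\downarrow0}\frac{\mathcal L(\lambda)}{\mathcal J(\lambda)}=1.$$

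*In particular, every limit point of $\mathcal L(\lambda)/\mathcal K(\lambda)$ as $\lambda\downarrow0$ lies in $[1,d+1]$.*

### 4.2 Counting pairs of times

For $f\in L^2(\mathbb R)$, define

$$N(f,\lambda)\triangleq\lambda^2\iint_{\mathbb R^2}\mathbb I_{\{|s-u|\,|f(s)-f(u)|>\lambda\}}\frac{ds\,du}{|s-u|^3}.$$

Give contract $i$ the clock $\nu_i(t)=\int_0^tp|\sigma_i|^2/X^*\,ds$, with right-continuous inverse $\nu_i^{-1}$. Put $f_i(s)=Y_i^*(\nu_i^{-1}(s))$ for $0\le s<\nu_i(T)$, and $f_i(s)=0$ otherwise. Finally, let

$$\mathcal N(\lambda)\triangleq\sum_{i=1}^d\mathbb E^{\mathbb Q}N(f_i,\lambda).$$

**Theorem 4.3 (Two-point formula)** *Suppose that for some constant $\varrho\in(0,1]$,*

$$|\sigma^\top z|^2\ge\varrho\sum_i|\sigma_i|^2z_i^2\qquad\text{for all }z\in\mathbb R^d.\tag{4.3}$$

*Then for every $\lambda>0$,*

$$\kappa^{-1}\varrho\,\mathcal N(\lambda)\le\mathcal L(\lambda)\le\kappa d^2\,\mathcal N(\lambda).$$

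Condition (4.3) restricts only the correlations. For one contract it always holds, with $\varrho=1$. Under further bounds, the clocks can be removed.

**Corollary 4.4 (Calendar time)** *Suppose the eigenvalues of $\sigma\sigma^\top$ are bounded and bounded away from zero, $\eta$ is bounded, and $\pi$ is not almost everywhere zero. Put*

$$D(t,h)\triangleq\frac{\|Y^*(t+h)-Y^*(t)\|}{X^*(t)},\qquad \mathcal M(\lambda)\triangleq\lambda^2\int_0^1\!\!\int_0^\infty\mathbb E\big[H(t);\ hD(t,h)>\lambda\big]\,dt\,\frac{dh}{h^3}.$$

*Then $\mathcal L(\lambda)\asymp\lambda+\mathcal M(\lambda)$ for $0<\lambda\le1$, with constants that may depend on the market. Moreover, for $0<s<1$,*

$$\int_0^1\frac{\mathcal L(\lambda)}{\lambda^{1+s}}\,d\lambda<\infty\iff\int_0^1\!\!\int_0^\infty\mathbb E\big[H(t)D(t,h)^{2-s}\big]\,dt\,\frac{dh}{h^{1+s}}<\infty.\tag{4.4}$$

**Remark 4.5** In the setting of the corollary, suppose $\int_0^\infty\mathbb E[H(t)D(t,h)^q]\,dt=h^{\zeta(q)+o(1)}$ as $h\downarrow0$. The integrals in (4.4) converge when $\zeta(2-s)>s$ and diverge when $\zeta(2-s)<s$. The borderline is

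$$\zeta(2-s)=s.$$

Diffusive scaling means $\zeta(q)=q/2$, and the root is then $s=2/3$.

**Example 4.6** Let $\sigma$ and $\mu\ne0$ be constant, with $\sigma\sigma^\top$ nonsingular. Then $D(t,h)$ is a multiple of $|X^*(t+h)/X^*(t)-1|$ and is independent of $\mathcal F_t$. The probability that $hD>\lambda$ is at most a constant times $\min\{1,h^3/\lambda^2\}$. For small $\lambda$ it is bounded away from zero when $\lambda^{2/3}\le h\le2\lambda^{2/3}$. Thus $\mathcal L\asymp\lambda^{2/3}$, the order found in [11, 1].

The hypothesis of Theorem 4.2 also holds. Extend $Y^*$ to negative times by $Y^*(0)$, and let $y(t)$ be its average over $[t-\lambda^{2/3},t]$. Then

$$K_\lambda(T)\le B^y(T)=\lambda\|Y^*(0)\|+\lambda^{2/3}\int_0^TX^*(t)R_\lambda(t)\,dt,$$

where $R_\lambda(t)$ depends only on the increments of $W$ in that window and has moments bounded uniformly in $t$ and $\lambda\le1$. For each $n$, the part of the integral before time $n$ is bounded in $L^2(\mathbb Q)$. The rest has mean $O(e^{-c_-n})$, uniformly in $\lambda$.

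**Example 4.7** Let $p=1$ in Corollary 4.4. Then $H=e^{-\beta t}$ and $Y^*=\theta X^*$, where $\theta=(\sigma\sigma^\top)^{-1}\sigma\mu$ is bounded. The quantity $D(t,h)$ differs from $\|\theta(t+h)-\theta(t)\|$ by a term with second moment $O(h)$. As in Example 4.6, this term contributes $O(\lambda^{2/3})$. Since $\mathcal K$ is concave and nondecreasing, doubling $\lambda$ does not change the order of $\mathcal L$. Therefore, for small $\lambda$,

$$\mathcal L(\lambda)+\lambda^{2/3}\asymp\lambda^{2/3}+\lambda^2\int_0^1\!\!\int_0^\infty e^{-\beta t}\,\mathbb P\big\{h\|\theta(t+h)-\theta(t)\|>\lambda\big\}\,dt\,\frac{dh}{h^3}.$$

Whether $\mathcal L=O(\lambda^{2/3})$ thus depends only on the two-time marginal laws of $\theta$.

For instance, take $\sigma=(1,0)$ and $\mu=(\bar\mu\operatorname{sgn}W_2,0)$ with $\bar\mu>0$. The probability that $\theta(t+h)\ne\theta(t)$ is of order $\min\{1,\sqrt{h/t}\}$, and hence $\mathcal L\asymp\lambda^{1/2}$.

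## 5 Proofs

### 5.1 Trading without hindsight

The construction in this subsection is that of Sellke [19].

**Proposition 5.1** *There is a position $\widehat Y$ such that, almost surely, $B^{\widehat Y}(t)\le(d+1)K_\lambda(t)$ for all $t\ge0$.*

PROOF: Fix $\omega$, and write $q_s(y)$ for the first integrand in (4.2). It is a nonnegative convex quadratic in $y$ whose coefficients are locally integrable in $s$. For $z$ in the cube $\Gamma=[-\lambda,\lambda]^d$, define

$$\Psi_t(z)\triangleq\inf_y\{B^y(t)-z\cdot y(t)\}.$$

Step paths with rational values and jump times give the same infimum, so $\Psi$ is adapted. We have $\Psi_t(0)=K_\lambda(t)$ and $0\le\Psi_t\le\int_0^tq_s(0)\,ds$.

The expression in braces is nondecreasing in $t$, and so is $\Psi_t(z)$. Holding a nearly optimal path constant after $t$ shows that $\Psi_t(z)$ is right-continuous in $t$. As a function of $z$ it is concave and upper semicontinuous, hence continuous on every segment.

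Let $\Psi_t^{i,\pm}$ be the average of $\Psi_t$ over the face $z_i=\pm\lambda$, and set

$$\widehat Y_i(t)\triangleq\frac{\Psi_t^{i,-}-\Psi_t^{i,+}}{2\lambda}.$$

Both averages are nondecreasing in $t$, and $z\mapsto-z$ exchanges the two faces. By concavity,

$$\lambda\int_{[0,t]}|d\widehat Y_i|\le\tfrac12\big(\Psi_t^{i,-}+\Psi_t^{i,+}\big)\le K_\lambda(t).\tag{5.1}$$

Integration along lines parallel to the axes shows that $\widehat Y(t)$ is the average of $-\nabla\Psi_t$ over $\Gamma$.

Now let $t$ be a Lebesgue point of the coefficients of $q$, and let $z$ be an interior point at which $\Psi_t$ is differentiable. Choose a path $y_h$ within $h^2$ of the infimum $\Psi_{t+h}(z)$. Then

$$\begin{aligned}\Psi_{t+h}(z)-\Psi_t(z)+h^2\ \ge\ &\big[B^{y_h}(t)-z\cdot y_h(t)-\Psi_t(z)\big]\\&+\big(\lambda-\max_i|z_i|\big)\int_{(t,t+h]}\|dy_h\|+\int_t^{t+h}q_s(y_h(s))\,ds.\end{aligned}$$

The three terms on the right are nonnegative, so each tends to zero with $h$. From the first,

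$$\Psi_t(z')\le\Psi_t(z)-(z'-z)\cdot y_h(t)+o(1)\qquad\text{for all }z'\in\Gamma.$$

Thus $y_h(t)$ is bounded, and its only limit point is $-\nabla\Psi_t(z)$. From the second term, $y_h$ approaches this value uniformly on $[t,t+h]$. The third term then gives

$$\liminf_{h\downarrow0}\frac{\Psi_{t+h}(z)-\Psi_t(z)}h\ge q_t\big(-\nabla\Psi_t(z)\big).$$

Let $\overline\Psi_t$ be the average of $\Psi_t$ over $\Gamma$. Fatou's lemma and Jensen's inequality give $\frac d{dt}\overline\Psi_t\ge q_t(\widehat Y(t))$ for almost every $t$. Hence

$$\int_0^tq_s(\widehat Y(s))\,ds\le\overline\Psi_t\le K_\lambda(t).$$

Add (5.1) for $i=1,\dots,d$. $\diamond$

### 5.2 From policies to positions and back

An agent with relative wealth $\xi$ wants to hold $\xi Y^*$ rather than $Y^*$. We pass between the two targets by means of a finite-variation approximation to $\xi$. In this subsection, $n\ge4$ and $\varepsilon=n^{-2}$.

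**Lemma 5.2** *Let $\xi(0-)=1$ and $d\xi=b\cdot d\overline W+a\,dt-dR$, with $R$ nondecreasing. Define $\bar\xi$ and $\delta$ by*

$$d\bar\xi=n\delta\,d\Lambda,\qquad\bar\xi(0)=1,\qquad\delta=\xi-\bar\xi.\tag{5.2}$$

*Let $\tau$ be a stopping time with $|\xi-1|<\varepsilon$ on $[0,\tau)$, and put*

$$\Theta\triangleq\mathbb E\int_{[0,\tau]}H\big[(|b|^2+|a|\wedge a^2)\,dt+dR\big].$$

*Then $|\bar\xi-1|\le\varepsilon$ on $[0,\tau]$, $|\delta|\le2\varepsilon$ on $[0,\tau)$, and*

$$\mathbb E\int_0^\tau H\delta^2\,d\Lambda\le\frac{\kappa\Theta}n,\qquad \mathbb E\big[H(\tau);\ |\xi(\tau)-1|\ge\varepsilon\big]\le\kappa n^4\Theta.\tag{5.3}$$

*Moreover, for every position $Y$,*

$$\mathbb E\int_0^\tau Z\|Y\|\,|d\bar\xi|\le\frac\kappa n\,\mathbb E\int_{[0,\tau)}Z\|dY\|.\tag{5.4}$$

PROOF: The process $\bar\xi$ is a weighted average of $1$ and past values of $\xi$. This gives the pointwise bounds.

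The function $\gamma(u)=\sqrt{1+u^2}-1$ satisfies

$$|\gamma'|\le1,\qquad0\le\gamma''\le1,\qquad(\gamma')^2\le2\gamma,\qquad u\gamma'(u)\ge\gamma(u),$$

and $\gamma(u)\ge u^2/3$ for $|u|\le1$. Considering $|a|\ge1$ and $|a|<1$ separately, we get $a\gamma'\le c\gamma+\kappa(|a|\wedge a^2)$. Apply Itô's formula and (3.6) to $\gamma(\delta)$. By Fatou's lemma,

$$\mathbb E\big[H(\tau)\gamma(\delta(\tau))\big]+n\,\mathbb E\int_0^\tau H\gamma(\delta)\,d\Lambda\le\kappa\Theta.$$

The same computation without the mean reversion gives $\mathbb E[H(\tau)\gamma(\xi(\tau)-1)]\le\kappa\Theta$. These two inequalities imply (5.3).

For (5.4), use $|d\bar\xi|\le(2/n)\,d\Lambda$ and $\|Y(t)\|\le\int_{[0,t]}\|dY\|$, change the order of integration, and apply (3.4). $\diamond$

**Proposition 5.3** *Given an admissible policy with deficit $\Delta<\infty$, there are a stopping time $\tau$ and a position $Y'$ vanishing on $[\tau,\infty)$ such that*

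$$\mathbb E\int_{[0,\tau)}Z\,dB^{Y'}\le(1+\kappa n^{-1/2})\Delta,\qquad\mathbb EH(\tau)\le\kappa n^4\Delta.$$

PROOF: Use the notation of (3.5), and let $\tau=\inf\{t\ge0:|\xi(t)-1|\ge\varepsilon\}$. Before $\tau$,

$$\Upsilon\triangleq U(\xi)+U'(\xi)(\chi-\xi)-U(\chi)\ge\kappa^{-1}\big(|\chi-\xi|\wedge|\chi-\xi|^2\big).$$

Apply Itô's formula and (3.6) to $U(\xi)$ up to $\tau$. Bound the jumps, including one at $\tau$, by concavity. Together with (3.7), this gives

$$\mathbb E\int_{[0,\tau]}H\Big[\frac p2\xi^{-1-p}|b|^2\,dt+c\Upsilon\,dt+\xi(t-)^{-p}\frac{\lambda\|dY\|}{X^*}\Big]\le\Delta.$$

Therefore $\Theta\le\kappa\Delta$ in Lemma 5.2, and

$$\mathbb E\int_{[0,\tau]}\Big[\frac p2H|b|^2\,dt+\lambda Z\|dY\|\Big]\le(1+\kappa\varepsilon)\Delta.\tag{5.5}$$

The bound on $\mathbb EH(\tau)$ follows from (5.3).

Put $Y'=(Y/\bar\xi)\,\mathbb I_{[0,\tau)}$. Before $\tau$,

$$\frac{\sigma^\top(Y'-Y^*)}{X^*}=\frac{b+\delta\pi}{\bar\xi},\qquad\|dY'\|\le\frac{\|dY\|}{\bar\xi}+\frac{\|Y\|\,|d\bar\xi|}{\bar\xi^2}.$$

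Now use $|b+\delta\pi|^2\le(1+n^{-1/2})|b|^2+(1+n^{1/2})\delta^2|\pi|^2$ and (5.3)–(5.5). $\diamond$

**Proposition 5.4** *There is $n_0$, depending only on $p,r,\beta,\bar\mu$, with the following property. Let $Y$ be a position with $J\triangleq\mathbb E^{\mathbb Q}B^Y(T)<\infty$, and let $n\ge n_0$. Then there is a stopping time $\tau$ such that $\mathbb EH(\tau)\le\kappa n^4J$ and*

$$\Delta^*\le(1+\kappa n^{-1/2})J+\kappa\,\mathbb E^{\mathbb Q}\big[B^Y(T);\ \tau\le T\big].\tag{5.6}$$

PROOF: *Step 1: the policy before $\tau$.* Put $e=\sigma^\top(Y-Y^*)/X^*$. Let $(\xi,\bar\xi)$ solve the Lipschitz system formed by (5.2), $\xi(0-)=1$, and

$$d\xi=b\cdot d\overline W-dR,\qquad b=\bar\xi e-\delta\pi,\qquad dR=\frac\lambda{X^*}\big(|\bar\xi|\,\|dY\|+n\|Y\|\,|\delta|\,d\Lambda\big).$$

Let $\tau$ be the first time at which $|\xi-1|\ge\varepsilon$ or $\lambda\|Y\|\ge\varepsilon X^*$. Before $\tau$, the agent holds $\bar\xi Y$ and consumes $\xi C^*$.

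We have $b=\sigma^\top\bar\xi Y/X^*-\xi\pi$ and $X^*dR\ge\lambda\|d(\bar\xi Y)\|$. By (3.5), her wealth is at least $\xi X^*$, so she is solvent. Closing the position at $\tau$ leaves her at least $\xi^\circ X^*(\tau)$, where

$$\xi^\circ\triangleq\xi(\tau-)-\frac{\lambda\bar\xi(\tau)\|Y(\tau-)\|}{X^*(\tau)}\in[\tfrac12,2].$$

By (5.4),

$$\mathbb E\int_{[0,\tau]}H\,dR\le(1+\kappa/n)\,\lambda\,\mathbb E\int_{[0,\infty)}Z\|dY\|.$$

The quantity $I=\mathbb E\int_0^\tau H\delta^2d\Lambda$ is finite by (3.4), and (5.3) gives $I\le\kappa(J+I)/n$. For $n_0$ large enough, it follows that $I\le\kappa J/n$. Splitting $|b|^2$ as in the previous proof, we obtain

$$\mathbb E\int_{[0,\tau]}H\Big[\frac p2|b|^2\,dt+dR\Big]\le(1+\kappa n^{-1/2})J.$$

Both ways of reaching $\tau$ can now be estimated. By (5.3) and (4.1),

$$\mathbb EH(\tau)\le\kappa n^4J+\varepsilon^{-1}\lambda\,\mathbb E\big[Z(\tau)\|Y(\tau)\|\big]\le\kappa n^4J.$$

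Itô's formula and (3.6), applied to $U(\xi)$ on $[0,\tau)$, yield

$$-\mathbb E\Big[\int_0^\tau Hc\,U(\xi)\,dt+H(\tau)U(\xi(\tau-))\Big]\le(1+\kappa n^{-1/2})J.\tag{5.7}$$

*Step 2: a crude bound.* Take $n=n_0$ and let the agent stop trading at $\tau$. By Lemma 3.2, (5.7) and the bound on $\mathbb EH(\tau)$, her deficit is at most $\kappa J$.

*Step 3: restarting at $\tau$.* Return to a general $n$ and its stopping time $\tau$. Because (3.3), (3.4) and Lemma 3.2 hold at all stopping times, Steps 1 and 2 can be carried out with the time origin moved to $\tau$. Do this for the position $Y\mathbb I_{[\tau,\infty)}$ and the initial cash $X^*(\tau)$. The result is a policy on $[\tau,\infty)$ whose relative consumption $\chi'$ satisfies

$$\begin{aligned}-\mathbb E\int_\tau^\infty Hc\,U(\chi')\,dt&\le\kappa\,\mathbb E\Big[\lambda Z(\tau)\|Y(\tau)\|+\int_{(\tau,\infty)}Z\,dB^Y\Big]\\&\le\kappa\,\mathbb E^{\mathbb Q}[B^Y(T);\ \tau\le T].\end{aligned}\tag{5.8}$$

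By (3.7), the conditional expectation of $-\int_\tau^\infty Hc\,U(\chi')\,dt$ given $\mathcal F_\tau$ is nonnegative.

From $\tau$ on, let the agent follow $\xi^\circ$ times this policy. Netting her two trades at $\tau$ can only reduce the fee. We have

$$U(\xi^\circ\chi')=U(\xi^\circ)+(\xi^\circ)^{1-p}U(\chi'),$$

$$H(\tau)U(\xi^\circ)\ge H(\tau)U(\xi(\tau-))-\kappa\lambda Z(\tau)\|Y(\tau-)\|.$$

Combining these with (3.3), (4.1), (5.7) and (5.8) gives (5.6). $\diamond$

### 5.3 Proof of Theorem 4.1

Clearly $\mathcal K\le\mathcal J$, and Proposition 5.1 gives $\mathcal J\le(d+1)\mathcal K$. The zero position has finite cost by (3.4). Proposition 5.4 with $n=n_0$ gives $\Delta^*\le\kappa\mathcal J$.

Conversely, take $Y'$ from Proposition 5.3 with $n=4$. Closing this position at $\tau$ costs no more than was spent in building it. After $\tau$ only displacement is paid. Hence, by (4.1) and (3.4),

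$$\mathcal J\le2\,\mathbb E\int_{[0,\tau)}Z\,dB^{Y'}+\frac p2\,\mathbb E\int_\tau^\infty H|\pi|^2\,dt\le\kappa\Delta.$$

Take the infimum over policies and use (3.8). $\diamond$

### 5.4 Proof of Theorem 4.2

Step paths approximate $Y^*$ in the displacement seminorm, so $K_\lambda(T)\to0$ as $\lambda\downarrow0$. Since $K_\lambda(T)\le B^0(T)$, dominated convergence gives $\mathcal K\to0$. Also, $K_\lambda(t)=0$ forces $\int_0^t|\pi|^2ds=0$, so $\mathcal K>0$.

For stopping times depending on $\lambda$,

$$\mathbb EH(\tau)\to0\quad\text{implies}\quad\mathbb Q\{\tau\le T\}\to0.\tag{5.9}$$

Indeed, $H$ is positive and continuous on $[0,\infty)$, so $\tau\to\infty$ in probability.

**Lemma 5.5** *Assume the hypotheses of Theorem 4.2. For each $\lambda$, let $Y$ be a position and $\tau$ a stopping time. Suppose $\mathbb EH(\tau)\to0$ and*

$$J_\tau\triangleq\mathbb E\int_{[0,\tau)}Z\,dB^Y\le k\mathcal K$$

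*for a constant $k$. Given $\alpha>0$, there are positions $Y'$ such that the variables $B^{Y'}(T)/\mathcal K$ are uniformly integrable and $\mathbb E^{\mathbb Q}B^{Y'}(T)\le J_\tau+\alpha\mathcal K$ for small $\lambda$.*

PROOF: Let $\widetilde B(t)$ be the cost of $Y$ over $[0,t]\cap[0,\tau)$, so that $\mathbb E^{\mathbb Q}\widetilde B(T)=J_\tau$. Fix $M_0>1$. Since

$$\int_{M_0}^{M_0^2}\mathbb Q\{\widetilde B(T)\ge M\mathcal K\}\,dM\le k,$$

some $M\in[M_0,M_0^2]$ satisfies $M\,\mathbb Q\{\widetilde B(T)\ge M\mathcal K\}\le k/\log M_0$. Put

$$\tau'=\tau\wedge\inf\{t:\widetilde B(t)\ge M\mathcal K\}.$$

Let $Y'$ equal $Y$ before $\tau'$, and equal the position $\widehat Y$ of Proposition 5.1 from $\tau'$ on. Because $\lambda\|Y(\tau'-)\|\le M\mathcal K$,

$$B^{Y'}(T)\le\big(\widetilde B(T)\wedge M\mathcal K\big)+\big(M\mathcal K+(d+1)K_\lambda(T)\big)\mathbb I_{\{\tau'\le T\}}.$$

This proves uniform integrability. By (5.9), $M\,\mathbb Q\{\tau'\le T\}\le k/\log M_0+o(1)$. For large $M_0$ and small $\lambda$, the uniform integrability of $K_\lambda(T)/\mathcal K$ makes the mean of the last term at most $\alpha\mathcal K$. $\diamond$

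To prove the theorem, first apply the lemma with $\tau=\infty$ to positions of cost at most $(1+\alpha)\mathcal J$. Use the resulting positions in Proposition 5.4 with $n$ fixed. By (5.9) and uniform integrability, the last term in (5.6) is $o(\mathcal K)$. Hence

$$\limsup_{\lambda\downarrow0}\Delta^*/\mathcal J\le(1+\kappa n^{-1/2})(1+2\alpha).$$

Next take policies with deficit at most $(1+\alpha)\Delta^*$, which is $O(\mathcal K)$ by Theorem 4.1. Apply Proposition 5.3 and then the lemma. For small $\lambda$,

$$\mathcal J\le(1+\kappa n^{-1/2})(1+\alpha)\Delta^*+\alpha\mathcal J.$$

Let $\lambda\downarrow0$, then $\alpha\downarrow0$ and $n\to\infty$, and use (3.8). $\diamond$

### 5.5 Proof of Theorem 4.3

For $f\in L^2(\mathbb R)$, put

$$V(f,\lambda)\triangleq\inf_g\Big\{\frac12\int_{\mathbb R}(f-g)^2\,ds+\lambda\operatorname{Var}(g)\Big\},$$

where $g$ ranges over right-continuous functions of bounded variation.

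**Proposition 5.6** *There is a numerical constant $k_0$ such that*

$$\tfrac1{36}N(f,\lambda)\le V(f,\lambda)\le k_0N(f,\lambda)$$

*for all $f\in L^2(\mathbb R)$ and $\lambda>0$.*

PROOF: Replacing $f$ by $f/\lambda$, we may take $\lambda=1$. Write $N=N(f,1)$, and call a pair $(s,u)$ *counted* if $|s-u|\,|f(s)-f(u)|>1$.

*The lower bound.* Write $f=g+e$. For a counted pair, at least one of $|e(s)|$, $|e(u)|$ and $|g(s)-g(u)|$ exceeds $1/(3|s-u|)$. By direct integration, each of the first two cases contributes at most $9\int e^2$ to $N$.

In the third case, the interval $I=(s\wedge u,s\vee u]$ belongs to the family $\mathcal I$ of half-open intervals with $|I|\cdot|dg|(I)>\frac13$. The lengths in $\mathcal I$ are bounded away from zero. Choose $I_1,I_2,\dots\in\mathcal I$ successively for as long as possible. Each is to be disjoint from its predecessors and at most twice as long as the infimum of the lengths then available. By disjointness,

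$$\sum_j|I_j|^{-1}\le3\operatorname{Var}(g).$$

Thus either the selection ends or $|I_j|\to\infty$. In both cases, every $I\in\mathcal I$ meets some $I_j$ with $|I_j|\le2|I|$. The pairs associated with $I_j$ contribute at most

$$2\int_{|I_j|/2}^\infty\frac{h+|I_j|}{h^3}\,dh=\frac8{|I_j|}.$$

Hence $N\le18\int e^2+24\operatorname{Var}(g)$, which gives the lower bound.

*The upper bound.* We may assume that $f\ne0$ and $N<\infty$. Define

$$w(s)\triangleq\int\mathbb I_{\{(s,u)\text{ counted}\}}\frac{du}{|s-u|^3},$$

so that $\int w=N$. For a bounded interval $I$, let $f_I$ be a median of $f$ on $I$. Call $I$ *calm* if $|I|\int_Iw\le\frac1{16}$. Subintervals of a calm interval are calm. We need three facts.

(a) *If $s\in I$ and $w(s)|I|^2\le\frac1{16}$, then $|f(s)-f_{I'}|\le16/|I|$ for every interval $I'\subset I$ with $|I'|\ge|I|/2$.*

The points $u\in I$ for which $(s,u)$ is counted have measure at most $|I|^3w(s)\le|I|/16$. The points with $|u-s|<|I|/16$ have measure at most $|I|/8$. Every other $u\in I$ satisfies $|f(u)-f(s)|\le16/|I|$, and such points fill more than half of $I'$.

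(b) *If $I$ is calm and $I'\subset I$, then $|f_I-f_{I'}|\le64/|I'|$.*

Choose intervals $I'=I_0\subset\dots\subset I_l=I$ with $|I_j|=2^j|I'|$ for $j<l$ and $|I_l|\le2^l|I'|$. Each $I_{j+1}$ is calm, so it contains a point to which (a) applies. Hence $|f_{I_{j+1}}-f_{I_j}|\le32/|I_j|$. Now sum over $j$.

(c) *If $I$ is calm, then $|f(s)-f_I|\le80\max\{|I|^{-1},4\sqrt{w(s)}\}$ for almost every $s\in I$.*

Choose $I'\subset I$ containing $s$, with $1/|I'|$ equal to this maximum. Apply (a) to $I'$, and then apply (b).

Since $f$ is a nonzero element of $L^2$, the function $w$ has positive integral over every half-line. Starting from the origin, we can therefore lay out consecutive intervals in both directions, each satisfying

$$|I|\int_Iw=\tfrac1{64}.$$

Their lengths are at least $1/(64N)$, so they partition $\mathbb R$, and $\sum_I|I|^{-1}=64N$. Let $g=f_I$ on each of them. By (c),

$$\int(f-g)^2\le80^2\Big(\sum_I|I|^{-1}+16N\Big)=80^3N.$$

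It remains to bound the jumps of $g$. Let $I$ and $I'$ be neighbors with $|I|\le|I'|$. Let $I''\subset I'$ be the interval of length $|I|$ adjacent to $I$. The union $I\cup I''$ is calm, because

$$2|I|\int_{I\cup I''}w\le2|I|\int_Iw+2|I'|\int_{I'}w=\tfrac1{16}.$$

Apply (b) to the inclusions $I\subset I\cup I''$, $I''\subset I\cup I''$ and $I''\subset I'$. This gives $|f_I-f_{I'}|\le192/|I|$. Hence $\operatorname{Var}(g)\le384\sum_I|I|^{-1}=384\cdot64N$. $\diamond$

We now prove the theorem. Let $K^i$ be the infimum, over scalar paths $y$, of

$$\frac12\int_0^T(y-Y_i^*)^2\,d\nu_i+\lambda\int_{[0,T]}|dy|.$$

By (4.3) and the Cauchy–Schwarz inequality,

$$\varrho\sum_iK^i\le K_\lambda(T)\le d\sum_iK^i.$$

Condition (4.3) also shows that $f_i\in L^2(\mathbb R)$.

We claim that $K^i\le V(f_i,\lambda)\le2K^i$. A square-integrable $g$ of bounded variation vanishes at $-\infty$. So $y=g\circ\nu_i$, including its initial jump, has no more variation than $g$, and a change of variables shows that it has no more displacement. Conversely, given $y$, take $g=y\circ\nu_i^{-1}$ on $[0,\nu_i(T))$ and $g=0$ elsewhere. This preserves the displacement and at most doubles the variation.

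Apply Proposition 5.6, take expectations, and use Theorem 4.1. $\diamond$

### 5.6 Proof of Corollary 4.4

In this proof $\kappa$ may depend on the market, and $\lambda$ stays bounded. The hypotheses imply (4.3). They also imply that $\nu_i'\asymp1/X^*$, and that $\pi$, $\vartheta$ and $Y^*/X^*$ are bounded.

Let $\Xi(t,h)$ be the largest value, for $u\in[t,t+h]$, of $X^*(u)/X^*(t)$, $Z(u)/Z(t)$ and their reciprocals. For $h\le1$, all moments of $\Xi(t,h)$ given $\mathcal F_t$ are bounded, and

$$\mathbb P\{\Xi(t,h)>2\,|\,\mathcal F_t\}\le\kappa h^6.\tag{5.10}$$

We also have $\mathbb EH(t)\le e^{-c_-t}$. Fix $i$, drop it from the notation, and divide the pairs in $N(f,\lambda)$ into three classes.

*One point lies outside $[0,\nu(T))$.* Suppose the inner point $s$ is at distance $\ell$ from an endpoint. The points beyond that endpoint contribute $\frac12\min\{\lambda^2/\ell^2,f(s)^2\}$. Integrating in $s$, we bound this class by $4\lambda\sup|f|$. Its expectation is $O(\lambda)$, because

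$$\mathbb E^{\mathbb Q}\sup_{t\le T}X^*(t)\le\kappa\sum_{j\ge0}\mathbb E\big[H(j)\,\Xi(j,1)^2\big]<\infty.$$

*Both points lie inside, and their calendar times differ by more than one.* Integrating over the later point bounds the expected contribution by

$$\lambda^2\,\mathbb E\int_0^\infty\frac{Z(t+1)\,\nu'(t)}{(\nu(t+1)-\nu(t))^2}\,dt=O(\lambda^2).$$

*Both points lie inside, and their calendar times differ by at most one.* By (4.1), the expected contribution is

$$2\lambda^2\,\mathbb E\int_0^1\!\!\int_0^\infty\frac{Z(t+h)\,\nu'(t)\,\nu'(t+h)}{(\nu(t+h)-\nu(t))^3}\,\mathbb I_{\{(\nu(t+h)-\nu(t))\,|Y^*(t+h)-Y^*(t)|>\lambda\}}\,dt\,dh.$$

The fraction is at most $\kappa\,\Xi(t,h)^5H(t)h^{-3}$. By (5.10) and the Cauchy–Schwarz inequality, the event $\{\Xi(t,h)>2\}$ contributes $O(\lambda^2)$, both here and in $\mathcal M$. Off this event, the fraction is comparable to $H(t)h^{-3}$, and $\nu(t+h)-\nu(t)$ is comparable to $h/X^*(t)$.

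Summing over $i$, we find a constant $k\ge1$ such that, for $\lambda\le1$,

$$\mathcal N(k\lambda)\le\kappa\big(\mathcal M(\lambda)+\lambda\big),\qquad\mathcal M(\lambda)\le\kappa\big(\mathcal N(\lambda/k)+\lambda\big).$$

By Theorems 4.1 and 4.3, $\mathcal L\asymp\mathcal K\asymp\mathcal N$. The function $\mathcal K$ is positive, nondecreasing and concave. Therefore $\mathcal K(k\lambda)\asymp\mathcal K(\lambda)$, and $\mathcal K(\lambda)\ge\lambda\mathcal K(1)$ for $\lambda\le1$. It follows that $\mathcal L\asymp\lambda+\mathcal M$.

Finally, Fubini's theorem gives

$$\int_0^1\frac{\mathcal M(\lambda)}{\lambda^{1+s}}\,d\lambda=\frac1{2-s}\int_0^1\!\!\int_0^\infty\mathbb E\big[H(t)\,(1\wedge hD(t,h))^{2-s}\big]\,dt\,\frac{dh}{h^3}.$$

Removing the truncation at $1$ adds at most $\int_0^1\!\int_0^\infty\mathbb E[H(t)D(t,h)^3]\,dt\,dh$, which is finite. This proves (4.4). $\diamond$
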